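# The Minimax Regret of Coded Caching with Adversarial Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online coded caching with $N$ files, $K$ users, caches of size $M$ and horizon $T$, in the model of Nayak, Reddy and Karamchandani. Their regret bound is $\mathcal O(\sqrt T)$, with a coefficient exponential in $N$, and they leave lower bounds open. We determine the minimax regret up to universal constants for all $N$, $K$, $M$ and $T$. For $N\ge 2M$ it is $\Theta(\kappa\min\{T,\sqrt{\kappa MT}\})$, where $\kappa=\min\{K,N/M\}$. In particular, for a large library and a long horizon it is $\Theta(K^{3/2}\sqrt{MT})$, with no dependence on $N$. We also determine the regret under periodic cache updates, and show that no polynomial-time policy attains these rates unless $\mathrm{NP}=\mathrm{RP}$.

## I. Introduction

Caches placed near users let a network move traffic from busy hours to quiet ones. When the users share a broadcast link, the cached data can also be used to decode transmissions that serve several requests at once. This is the coded caching gain of Maddah-Ali and Niesen [1], [2]. If file popularities are unequal and known, it is order-optimal to apply their scheme to a suitable subset of the library [3]. Otherwise the subset must be learned.

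Online coded caching has been studied for slowly changing catalogs [4] and for stochastic requests with unknown popularities [5]. The work closest to ours is that of Nayak, Reddy and Karamchandani [6], who introduced the adversarial problem. Their main theorem bounds the regret of a Follow-The-Perturbed-Leader (FTPL) policy. With the constants from their appendix and the best learning rate, the bound has order $K\sqrt{N|\mathcal S|T}$. Here $|\mathcal S|$ is the number of cache configurations, which is at least $2^{N-1}$ when $N\ge2M$.

A stronger baseline follows from general theory: Hedge [7], run over all configurations, has regret $\mathcal O(\min\{K,N\}\sqrt{T\ln|\mathcal S|})$. This still grows as $\sqrt N$. An online textbook [8] states a bound of $\mathcal O(\sqrt{TK\log N})$ for a different benchmark, the best static Maddah-Ali–Niesen placement. Our lower bound excludes that rate in the present model.

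For a single cache with $N\ge 2M$, the optimal regret over long horizons is $\Theta(\sqrt{MT})$ [9], [10]. Batches of requests are treated in [11]. These results concern linear costs, whereas the coded rate is nonlinear in both the requests and the stored set.

### Novelty and Contributions

We prove matching upper and lower bounds for the rate expression, policy class and oracle of [6]. The upper bound improves on both [6] and the Hedge bound by unbounded factors. There are three main steps.

- For large libraries, we show that a file can belong to a large leading set only while few of its requests are duplicates. This removes all dependence on $N$, including logarithms.
- For small libraries, we control the coded and uncoded rates with separate regularizers. This removes the dependence on $K$.
- For the lower bound, we mix distinct and identical requests so that exponentially many large configurations are optimal in expectation.

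Several tools are borrowed. FTPL and the be-the-leader inequality are from [12]. Proving stability one noise coordinate at a time follows [13]–[15]. Entropic regularization of marginals is from [16], and adding regularizers to handle a sum of losses appears in [17]. We also use the standard $p$-norm algorithm [18]. Our balls-into-bins lemma builds on the pairing argument of [10].

## II. Problem Formulation

A server with $N$ files broadcasts to $K\ge1$ users. Each user can cache $M$ files, where $M$ is an integer and $1\le M<N$. For a vector $v$ and a set $S\subseteq[N]$, write $v(S)=\sum_{i\in S}v(i)$. Each slot $t\in[T]$ has two phases.

1. **Placement phase.** Using past requests and private randomness, the policy picks $S_t$ from $\mathcal S=\{S\subseteq[N]:|S|\ge M\}$. Every user independently caches a random $M/|S_t|$ fraction of each file in $S_t$.
2. **Delivery phase.** File $i$ is requested by $x_t(i)$ users, where $x_t([N])=K$. Put $y_t(i)=\min\{1,x_t(i)\}$. Each requested file outside $S_t$ is broadcast once. The other requests are served by the coded delivery of [2].

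**Proposition 1** ([6, Proposition 1]). *In the large-file limit, the rate of $S\in\mathcal S$ in slot $t$ is*

$$\ell_t(S)=y_t([N]\setminus S)+g_{|S|}(x_t(S)),$$

*where*

$$g_m(k)=\Big(\frac mM-1\Big)\Big(1-\Big(1-\frac Mm\Big)^k\Big)=\sum_{j=1}^k\Big(1-\frac Mm\Big)^j. \tag{1}$$

As in [6], we take this expression as the cost. The function $g_m(k)$ is nondecreasing in $m$ and $k$, and $g_M=0$. The regret of a policy $\pi$ and the minimax regret are

$$R_\pi(T)=\max_{x_1,\dots,x_T}\Big\{\mathbb E\sum_{t=1}^T\ell_t(S_t)-\min_{S\in\mathcal S}\sum_{t=1}^T\ell_t(S)\Big\},\qquad R^*(T)=\inf_\pi R_\pi(T).$$

Regret can equally be computed from the *gain*

$$G_t(S)=y_t([N])-\ell_t(S)=y_t(S)-g_{|S|}(x_t(S)).$$

Our results are stated in terms of

$$\rho=\min\Big\{K,\frac NM-1\Big\},\qquad \lambda=\ln\frac{eN}{N-M},\qquad H=\lambda\min\{N,KM\}.$$

By (1), the coded part of the rate never exceeds $\rho$. In particular, $\ell_t([N])\le\rho$. If $N\ge2M$, then $1\le\lambda\le\ln(2e)<2$.

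Section III describes our policy, Section IV states the results, and Section V concludes. The proofs are in the Appendix.

## III. Our Proposed Algorithms

If $T\le64H$, our policy plays $S_t=[N]$ throughout. Otherwise it runs Algorithm 1 when $N\le2KM$ and Algorithm 2 when $N>2KM$.

Let $\mathrm{kl}(b,a)=b\ln(b/a)-b+a\ge0$. For a distribution $P$ on $\mathcal S$, let $u_i(P)=\sum_{S\not\ni i}P(S)$ be the probability that file $i$ is unstored.

> **Algorithm 1 (small library).**
>
> 1. Set $D=N-M$, $\Lambda=D\lambda$, $\eta=\sqrt{2\Lambda/(\rho^2T)}$, $\theta=\sqrt{2\Lambda/(\rho T)}$ and
> $$\Psi(P)=\frac1\eta\sum_{S\in\mathcal S}\mathrm{kl}\Big(P(S),\frac1{|\mathcal S|}\Big)+\frac1\theta\sum_{i=1}^N\mathrm{kl}\Big(u_i(P),\frac DN\Big).$$
> 2. In slot $t$, draw $S_t$ from the distribution $P_t$ minimizing $F_t(P)=\Psi(P)+\sum_{\tau<t}\langle P,\ell_\tau\rangle$.

The first term of $\Psi$ handles the coded rate, which is nonlinear but at most $\rho$. The second handles the uncoded rate, which can be much larger but is linear in the marginals $u_i$.

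For the second algorithm, define

$$Q=K\sqrt{KMT},\qquad \epsilon_m=\min\Big\{1,\frac{KM}m\Big\},\qquad \mathcal M=\big\{m\in\mathbb N: M\le m\le\min\{N,\sqrt{KMT}\}\big\}.$$

For $m\ge M$ and any $S\subseteq[N]$, define the surrogate gain $G_t^m(S)=y_t(S)-g_m(x_t(S))$.

> **Algorithm 2 (large library).**
>
> 1. For $m\in\mathcal M$ and $i\in[N]$, draw $Z^m(i)$ independently and uniformly from $[K,K+\Delta_m]$, where $\Delta_m=2K\sqrt{\epsilon_mT/m}$.
> 2. In slot $t$, compute for each $m\in\mathcal M$ the leader
> $$S_t^m\in\arg\max_{|S|\le m}\Big\{\sum_{\tau<t}G_\tau^m(S)-Z^m(S)\Big\}.$$
> 3. Draw $m_t$ from the distribution $w_t$ on $\mathcal M$ maximizing
> $$W_t(w)=\sum_{\tau<t}\langle w,v_\tau\rangle-\frac{5Q}2\|w\|_{4/3}^2.$$
> 4. Play $S_t^{m_t}$, padded with arbitrary files to size $M$ if it is smaller.
> 5. After delivery, record $v_t(m)=G_t^m(S_t^m)$ for all $m\in\mathcal M$.

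Step 2 allows every set of size at most $m$ and charges at least $K$ for each file. A leader therefore keeps a file only if that file has earned its charge. This property limits the variation of the large leaders.

## IV. Main Results

### 1) Unrestricted Switching

**Theorem 1.** *For all $N>M\ge1$, $K\ge1$ and $T\ge1$, the policy $\pi$ of Section III satisfies*

$$R_\pi(T)\le\rho\min\{T,\,8\sqrt{HT}\}.$$

**Theorem 2.** *There is a universal constant $c>0$ such that, for all $N>M\ge1$, $K\ge1$ and $T\ge1$,*

$$R^*(T)\ge c\,\rho\min\{T,\sqrt{HT}\}.$$

Thus $R^*(T)=\Theta(\rho T)$ for $T\le H$. For $T\ge H$ there are three regimes.

| Library size | Order of $R^*(T)$ |
|---|---|
| $M<N\le2M$ | $(N-M)\sqrt{\frac TN\ln\frac{eN}{N-M}}$ |
| $2M\le N\le KM$ | $N^{3/2}\sqrt T/M$ |
| $N\ge\max\{2,K\}M$ | $K^{3/2}\sqrt{MT}$ |

**Remark 1.** The proof of Theorem 1 gives the same bound on every prefix of the horizon. Restarting with horizons $1,2,4,\dots$ therefore removes the need to know $T$, at the cost of a constant factor.

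**Remark 2.** The text of [6] asks for more than $M$ stored files, while an example in its appendix stores exactly $M$. We allow equality. Under the strict convention, Theorem 1 still holds, as shown at the end of Appendix A. So does Theorem 2 when $\min\{K,N/M\}\ge4000$, with the same proof.

### 2) Restricted Switching

Suppose $l$ divides $T$ and the configuration must stay fixed within each of the $T/l$ consecutive blocks of $l$ slots. Let $R_l^*(T)$ be the resulting minimax regret.

**Corollary 1.** $R_l^*(T)=l\,R^*(T/l)=\Theta\big(\rho\min\{T,\sqrt{HlT}\}\big)$.

### 3) Computation

Like the policy of [6], our algorithms optimize over exponentially many sets. The next result shows that polynomial running time should not be expected.

**Theorem 3.** *Let $K=M=2$, and fix $a,\delta>0$. If some policy runs in time polynomial in $N$ and $T$ and has regret $\mathcal O(N^aT^{1-\delta})$, then $\mathrm{NP}=\mathrm{RP}$.*

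## V. Conclusions and Future Work

We have determined the order of the minimax regret in every parameter of the model of [6]. Once the library exceeds the total cache capacity by a constant factor, further files do not increase this order.

Our constant $c$ is very small, and the sharp constants remain open. We have not bounded the number of switches made by our policy. It would also be useful to know whether placements and deliveries outside this policy class allow smaller regret, or polynomial running time, against the same oracle.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," arXiv:1209.5807.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," arXiv:1301.5848.

[3] J. Zhang, X. Lin and X. Wang, "Coded caching under arbitrary popularity distributions," *IEEE Trans. Inf. Theory*, 2018.

[4] R. Pedarsani, M. A. Maddah-Ali and U. Niesen, "Online coded caching," arXiv:1311.3646.

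[5] A. Nayak, S. Shah and N. Karamchandani, "On the regret of online coded caching," preprint, 2023.

[6] A. Nayak, K. S. Reddy and N. Karamchandani, "On the regret of coded caching with adversarial requests," arXiv:2409.12387.

[7] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

[8] "Regret bounds and online algorithms," online textbook section, TU Berlin, platform.commit.tu-berlin.de/en/book/cc/chapter/ch20/section/s02.

[9] G. S. Paschos, A. Destounis, L. Vigneri and G. Iosifidis, "Learning to cache with no regrets," arXiv:1904.09849.

[10] R. Bhattacharjee, S. Banerjee and A. Sinha, "Fundamental limits of online network-caching," arXiv:2003.14085.

[11] T. Si Salem, G. Neglia and S. Ioannidis, "No-regret caching via online mirror descent," arXiv:2101.12588.

[12] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

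[13] M. Dudík, N. Haghtalab, H. Luo, R. E. Schapire, V. Syrgkanis and J. Wortman Vaughan, "Oracle-efficient online learning and auction design," arXiv:1611.01688.

[14] N. Agarwal, A. Gonen and E. Hazan, "Learning in non-convex games with an optimization oracle," arXiv:1810.07362.

[15] A. S. Suggala and P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," arXiv:1903.08110.

[16] W. M. Koolen, M. K. Warmuth and J. Kivinen, "Hedging structured concepts," *COLT*, 2010.

[17] S. Barman, A. Gopalan and A. Saha, "Online learning for structured loss spaces," arXiv:1706.04125.

[18] S. Shalev-Shwartz, "Online learning and online convex optimization," *Found. Trends Mach. Learn.*, 2012.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979, problem GT20.

## Appendix

### A. Proof of Theorem 1

Playing $[N]$ has regret at most $\rho T$, which proves the theorem for $T\le64H$. From now on let $T>64H$, and fix a request sequence.

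**Lemma 1.** *If $N\le2KM$, Algorithm 1 has regret at most $8\rho\sqrt{HT}$.*

*Proof.* We first bound $\Psi$ at the point mass on a set $S\in\mathcal S$. Its first sum is $\ln|\mathcal S|\le\Lambda$, because $|\mathcal S|\le\sum_{j\le D}\binom Nj\le(eN/D)^D$. Its second sum is $(N-|S|)(\ln(N/D)-1)+D\le\Lambda$. Writing $L^*$ for the oracle's total rate, we obtain

$$\min F_{T+1}\le L^*+\frac\Lambda\eta+\frac\Lambda\theta,\qquad\min F_1\ge0. \tag{2}$$

The minimizer $P_t$ has full support. Otherwise, mixing in a small fraction $\varepsilon$ of the uniform distribution would lower the first term of $\Psi$ by $\Omega(\varepsilon\ln(1/\varepsilon))$. By convexity, it would raise the other terms of $F_t$ by at most $\mathcal O(\varepsilon)$.

Every file is missing from some feasible set, so $u_i(P_t)>0$ for all $i$. Hence $F_t$ is differentiable at $P_t$, and its derivative along the simplex vanishes. For every $P$, this gives

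$$F_t(P)-F_t(P_t)=\frac1\eta\sum_S\mathrm{kl}(P(S),P_t(S))+\frac1\theta\sum_i\mathrm{kl}(u_i(P),u_i(P_t)). \tag{3}$$

For $a,\gamma>0$ and $b,z\ge0$, minimizing over $b$ shows that

$$bz+\frac{\mathrm{kl}(b,a)}\gamma\ge\frac{a(1-e^{-\gamma z})}\gamma\ge az-\frac\gamma2az^2. \tag{4}$$

Write

$$\langle P,\ell_t\rangle=\sum_SP(S)\,g_{|S|}(x_t(S))+\sum_iu_i(P)\,y_t(i).$$

Add this to (3), and apply (4) termwise with $\gamma=\eta$ in the sum over sets and $\gamma=\theta$ in the sum over files. Since the coded rate is at most $\rho$ and $y_t(i)^2=y_t(i)$, we get

$$\min F_{t+1}-\min F_t\ge\langle P_t,\ell_t\rangle-\frac{\eta\rho^2}2-\frac\theta2\langle P_t,\ell_t\rangle.$$

Let $R=\sum_t\langle P_t,\ell_t\rangle-L^*$. Summing over $t$, and using (2) and $L^*\le\rho T$, yields

$$\Big(1-\frac\theta2\Big)R\le\frac\Lambda\eta+\frac{\eta\rho^2T}2+\frac\Lambda\theta+\frac{\theta\rho T}2=\rho\sqrt{2\Lambda T}+\sqrt{2\Lambda\rho T}.$$

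We have $N\lambda\le2H$ and $D/N\le\min\{1,\rho\}$, so $\Lambda\le2H\min\{1,\rho\}$. The right side is therefore at most $4\rho\sqrt{HT}$. Also $\theta^2\le4H/T<1$, and the lemma follows. ∎

Now let $N>2KM$. Then $\rho=K$ and $H\ge KM$, so it suffices to show that Algorithm 2 has regret at most $8Q$. Since $T>64KM$, the set $\mathcal M$ contains $M$ and $M+1$.

Let $d_t=x_t-y_t$ count duplicate requests. For $j\le K$, the term $(1-M/m)^j$ lies in $[1-\epsilon_m,1]$. Adding a file $i\notin S$ adds $x_t(i)$ such terms to (1). Hence

$$-d_t(i)\le G_t^m(S\cup\{i\})-G_t^m(S)\le\epsilon_mx_t(i)-d_t(i). \tag{5}$$

For every integer $m\ge1$, define the deterministic quantities

$$C_t^m(i)=\sum_{\tau\le t}\big(\epsilon_mx_\tau(i)-d_\tau(i)\big),\qquad A_t^m=\{i:C_t^m(i)\ge0\},$$

$$b_t^m(i)=\max\{d_t(i),\epsilon_mx_t(i)\},\qquad B_t^m=b_t^m(A_t^m).$$

By (5), for $m\ge M$ and all $S,S'\subseteq A_t^m$,

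$$|G_t^m(S)-G_t^m(S')|\le b_t^m(S\triangle S')\le B_t^m. \tag{6}$$

**Lemma 2.** *For $m\in\mathcal M$ and $t\le T$, both $S_t^m$ and $S_{t+1}^m$ are subsets of $A_t^m$. For all $m\ge1$,*

$$B_t^{m+1}\le B_t^m\le K,\qquad\sum_{t=1}^T(B_t^m)^2\le2\epsilon_mK^2T.$$

*Proof.* If $i\in S_s^m$, removing $i$ cannot improve the objective in Step 2. By (5), this forces $C_{s-1}^m(i)\ge Z^m(i)\ge K$. For $s=t+1$ we get $i\in A_t^m$ directly. For $s=t$ we get it from $d_t(i)\le K$.

Monotonicity in $m$ follows from $\epsilon_{m+1}\le\epsilon_m$. The bound $B_t^m\le K$ follows from $b_t^m(i)\le x_t(i)$.

For a file $i$, let $s\le T$ be the last slot with $i\in A_s^m$, if there is one. Then

$$\sum_{t:\,i\in A_t^m}d_t(i)\le\sum_{t\le s}d_t(i)\le\epsilon_m\sum_{t\le T}x_t(i).$$

Summing over $i$ and using $b_t^m\le d_t+\epsilon_mx_t$ gives $\sum_tB_t^m\le2\epsilon_mKT$. Finally, $(B_t^m)^2\le KB_t^m$. ∎

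**Lemma 3.** *For $m\in\mathcal M$ and every $S$ with $|S|\le m$,*

$$\mathbb E\sum_tv_t(m)\ge\sum_tG_t^m(S)-3Q.$$

*Moreover, $\mathbb E\sum_tv_t(m)\ge-Q$.*

*Proof.* Fix $t$ and $i\in A_t^m$, and condition on all coordinates of $Z^m$ except $Z^m(i)$. By Lemma 2, the leaders at times $t$ and $t+1$ maximize their objectives over the deterministic family $\mathcal F=\{U\subseteq A_t^m:|U|\le m\}$. For $s\in\{t,t+1\}$, put

$$\Phi_s(U)=\sum_{\tau<s}G_\tau^m(U)-Z^m(U\setminus\{i\}),\qquad \zeta_s=\max_{U\in\mathcal F,\,i\in U}\Phi_s(U)-\max_{U\in\mathcal F,\,i\notin U}\Phi_s(U).$$

File $i$ belongs to $S_s^m$ if $Z^m(i)<\zeta_s$, and does not if $Z^m(i)>\zeta_s$. By (6),

$$|\zeta_{t+1}-\zeta_t|\le\max_{\mathcal F}G_t^m-\min_{\mathcal F}G_t^m\le B_t^m.$$

Thus $\mathbb P(i\in S_t^m\triangle S_{t+1}^m)\le B_t^m/\Delta_m$. Using (6), Lemma 2 and $m\epsilon_m\le KM$, we obtain

$$\mathbb E\sum_t\big[G_t^m(S_{t+1}^m)-G_t^m(S_t^m)\big]\le\sum_t\frac{(B_t^m)^2}{\Delta_m}\le K\sqrt{m\epsilon_mT}\le Q. \tag{7}$$

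The maximum in Step 2 equals $0$ at time $1$. From time $t$ to time $t+1$ it increases by at most $G_t^m(S_{t+1}^m)$. Hence

$$\sum_tG_t^m(S_{t+1}^m)\ge\sum_tG_t^m(S)-Z^m(S).$$

Also $\mathbb EZ^m(S)\le mK+m\Delta_m/2\le2Q$, because $m\le\sqrt{KMT}$. Together with (7), this proves the first claim. Taking $S=\emptyset$, for which $Z^m(S)=0$, proves the second. ∎

**Lemma 4.** *For every realization of the noise and every $m\in\mathcal M$,*

$$\sum_t\langle w_t,v_t\rangle\ge\sum_tv_t(m)-5Q.$$

*Proof.* We use the fact that $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ for $1<p\le2$ [18]. With $p=4/3$, the optimality of $w_t$ and Hölder's inequality give

$$
\begin{aligned}
W_{t+1}(w)&\le W_t(w_t)+\langle w_t,v_t\rangle+\|w-w_t\|_{4/3}\|v_t\|_4-\frac{5Q}6\|w-w_t\|_{4/3}^2\\
&\le W_t(w_t)+\langle w_t,v_t\rangle+\frac3{10Q}\|v_t\|_4^2.
\end{aligned}
$$

Telescope, use $W_1\le0$, and evaluate $W_{T+1}$ at the point mass on $m$. This yields

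$$\sum_tv_t(m)-\sum_t\langle w_t,v_t\rangle\le\frac{5Q}2+\frac3{10Q}\sum_t\|v_t\|_4^2. \tag{8}$$

Lemma 2 and (6), with $S'=\emptyset$, give $|v_t(j)|\le B_t^j$ for $j\in\mathcal M$. Put $a_j=(B_t^j)^2$ for $1\le j\le N$, and $a_{N+1}=0$. This sequence is nonincreasing. Writing $a=\sum_j(a_j-a_{j+1})\mathbf 1_{[j]}$ and applying the triangle inequality, we get

$$\|v_t\|_4^2\le\|a\|_2\le\sum_j(a_j-a_{j+1})\sqrt j=\sum_ja_j\big(\sqrt j-\sqrt{j-1}\big)\le\sum_j\frac{a_j}{\sqrt j}.$$

Lemma 2 now gives

$$\sum_t\|v_t\|_4^2\le2K^2T\Big(\sum_{j\le KM}j^{-1/2}+KM\sum_{j>KM}j^{-3/2}\Big)\le8K^2T\sqrt{KM}\le8Q^2.$$

So the right side of (8) is at most $4.9Q$. ∎

*Completion of the proof.* The gain of the set played is at least $v_t(m_t)$. Without padding, this follows from $|S_t|\le m_t$ and the monotonicity of $g_m$ in $m$. With padding, it follows from $g_M=0$. Hence, given the noise, the expected gain in slot $t$ is at least $\langle w_t,v_t\rangle$.

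Let $S^*$ be the oracle's set and let $m=|S^*|$, so that $G_t(S^*)=G_t^m(S^*)$. If $m\in\mathcal M$, Lemmas 3 and 4 bound the regret by $8Q$. Otherwise $m>\sqrt{KMT}$, and (5) gives

$$\sum_tG_t(S^*)\le\epsilon_mKT\le K^2MT/m\le Q.$$

By Lemmas 3 and 4 the policy gains at least $-6Q$ in expectation, so its regret is at most $7Q$. ∎

*The strict convention.* Suppose $|S|>M$ is required. If $N=M+1$, the regret is zero. Otherwise the proof of Lemma 1 is unchanged. In Algorithm 2, delete $M$ from $\mathcal M$ and pad to size $M+1$. Only the padding argument needs checking. If no added file is requested, use $g_{M+1}\le g_{m_t}$. If one is requested, it saves an uncoded transmission, while the entire coded rate is at most $1/M\le1$. In both cases the gain is at least $v_t(m_t)$.

### B. Proof of Theorem 2

**Lemma 5.** *Let $r,n$ be integers with $1\le r\le n/2$, and let $0<\beta\le1$. In each of $T$ independent trials, with probability $\beta$ a ball is placed in a uniformly random bin of $[n]$. Let $\nu(i)$ be the load of bin $i$, and let $\mu=\beta T/n$. Then*

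$$r\mu-\mathbb E\min_{|A|=r}\nu(A)\ge\frac r{305}\min\big\{\mu,\sqrt{\mu\ln(en/r)}\big\}.$$

*Proof.* Form $r$ disjoint groups, each consisting of $p=\lfloor n/(2r)\rfloor$ pairs of bins. We select one bin from each group and bound its expected load.

Fix a group, and let $Y_a$ be the total load of its $a$-th pair. The two loads in this pair can be generated as $\frac12(Y_a\pm\sum_{j\le Y_a}\sigma_{a,j})$. Here the $\sigma_{a,j}$, $j\ge1$, are independent uniform signs, independent of all the totals.

Put $s=\lceil2\mu\rceil$. Choose $(a^*,\omega)\in[p]\times\{\pm1\}$ to maximize $\omega\sum_{j\le s}\sigma_{a^*,j}$, breaking ties in a fixed order, and call the maximum $V$. Select the bin whose load is $\frac12(Y_{a^*}-\omega\sum_{j\le Y_{a^*}}\sigma_{a^*,j})$.

By exchangeability, $\mathbb E[\omega\sigma_{a^*,j}]=\mathbb EV/s$ for $j\le s$. For $j>s$ this expectation is zero. The totals are identically distributed and independent of the signs, so the selected bin has expected load

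$$\mu-\frac{\mathbb E\min\{Y_1,s\}}{2s}\,\mathbb EV. \tag{9}$$

For integers $y\ge0$ we have $\min\{y,s\}\ge y-y(y-1)/(2s)$. Since $Y_1$ is binomial with mean $2\mu$, it follows that $\mathbb E\min\{Y_1,s\}\ge2\mu-2\mu^2/s\ge\mu$.

To bound $\mathbb EV$, let $h_0=1+\lfloor\log_{11}p\rfloor$ and $h=\min\{s,h_0\}$. Split the first $s$ signs of a pair into $h$ blocks of length $b=\lfloor s/h\rfloor\ge s/(2h)$ and a remainder. A block sum has second moment $b$ and fourth moment at most $3b^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt b/2$ with probability at least $3/32>1/11$. The remainder has a nonnegative sum with probability at least $1/2$. Counting also the mirror event, we get

$$\mathbb P\Big(\Big|\sum_{j\le s}\sigma_{a,j}\Big|\ge\sqrt{hs/8}\Big)\ge11^{-h}\ge\frac1{11p}.$$

This happens for some pair with probability at least $1-e^{-1/11}\ge1/12$. Hence $\mathbb EV\ge\sqrt{hs}/34$, and (9) is at most $\mu-(\mu/68)\sqrt{h/s}$.

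Finally, $11^{h_0}\ge p+1>n/(2r)$ gives $\ln(en/r)\le5h_0$. Either $s=1$ or $s\le4\mu$, so

$$h/s\ge\min\{1,\ln(en/r)/(20\mu)\}.$$

Sum over the groups and use $68\sqrt{20}<305$. ∎

We now draw the requests independently from a fixed distribution, and write $\Gamma(S)=\mathbb EG_1(S)$. Since $S_t$ is independent of $x_t$, every policy gains at most $T\max_S\Gamma(S)$ in expectation. Therefore

$$R^*(T)\ge\mathbb E\max_{S\in\mathcal S}\sum_tG_t(S)-T\max_{S\in\mathcal S}\Gamma(S). \tag{10}$$

In a *burst* on $[n]$, all users request the same uniformly random file of $[n]$. Let $\kappa=\min\{K,N/M\}$, so that $\rho\le\kappa$ and $H=\lambda\kappa M$.

**Case 1: $\kappa<4000$.** Let $n=\min\{N,2M\}$ and $r=n-M$, and make every slot a burst on $[n]$.

A feasible set of size $m$ is hit with probability at most $m/n$. When hit, it gains $1-g_m(K)\le M/m$. Thus $\Gamma(S)\le M/n$. By storing the $M$ most requested files, the oracle gains $T-\min_{|A|=r}\nu(A)$, where $\nu$ counts bursts. By (10) and Lemma 5,

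$$R^*(T)\ge\frac r{305n}\min\big\{T,\sqrt{nT\ln(en/r)}\big\}.$$

If $N\le2M$, then $\rho\le2r/n$ and $H\le n\ln(en/r)$. If $N>2M$, then $r/n=1/2$, $\rho<4000$ and $H\le2000\,n\ln(en/r)$. The theorem follows in both cases.

**Case 2: $\kappa\ge4000$.** Let $k$ be the largest multiple of $32$ with $k\le\kappa-1$, and put $n=kM$. Then $k\ge\max\{3968,\kappa/2\}$, $k<K$ and $n<N$. Each slot has one of two types.

- With probability $4/5$, it is a burst on $[n]$.
- With probability $1/5$, it is *spread*: $k$ users request the elements of a uniformly random $k$-subset of $[n]$, and the others request file $n+1$.

We first locate the maximizers of $\Gamma$. For $S\in\mathcal S$, write $u=|S\cap[n]|/M\in[0,k]$. We claim that

$$g_{|S|}(K)\ge(u-1)/2. \tag{11}$$

This is trivial for $u\le1$. For $u>1$, it follows from $|S|\ge uM$ and $(1-1/u)^K\le1/e$.

The expected gain of $S$ in a spread slot is at most $u+1$. A burst hits $S$ with probability $u/k$. Hence

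$$5\Gamma(S)\le u+1+\frac{4u}k\cdot\frac{3-u}2\le u-\frac{2u^2}k+7. \tag{12}$$

For comparison, take $S_0\subseteq[n]$ of size $u_0M$, where $u_0=k/32$. In a spread slot, $X=x_t(S_0)=y_t(S_0)$ has mean $u_0$. The gain $X-(u_0-1)(1-(1-1/u_0)^X)$ is convex in $X$. By Jensen's inequality, its mean is at least

$$1+(u_0-1)(1-1/u_0)^{u_0}\ge u_0/4.$$

In a burst, the expected gain of $S_0$ is at least $-u_0^2/k$. Thus $5\Gamma(S_0)\ge u_0/4-4u_0^2/k=k/256$.

Let $S^*$ maximize $\Gamma$, and from now on let $u=|S^*\cap[n]|/M$. By (12), $u-2u^2/k\ge k/256-7\ge k/512$. Therefore

$$k/512\le u\le k/2. \tag{13}$$

In particular $u>6$, and (11) gives $\gamma:=g_{|S^*|}(K)-1\ge(u-3)/2\ge u/4$.

Put $r=uM\le n/2$. For an $r$-subset $A$ of $[n]$, let $S_A=A\cup(S^*\setminus[n])$. All these sets have size $|S^*|$. By symmetry, they have the same expected gain as $S^*$ in a spread slot. The total gain of $S_A$ over the burst slots is $-\gamma\nu(A)$.

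Choose $A$ to minimize $\nu(A)$, breaking ties in a fixed order. Given the slot types, this choice is independent of the spread requests. The spread slots therefore contribute equally to $\mathbb E\sum_tG_t(S_A)$ and to $T\Gamma(S^*)$. With $\mu=4T/(5n)$, (10) and Lemma 5 give

$$R^*(T)\ge\gamma\Big(r\mu-\mathbb E\min_{|A|=r}\nu(A)\Big)\ge\frac u4\cdot\frac r{305n}\cdot\frac45\min\{T,\sqrt{nT}\}.$$

By (13), $u\ge\rho/1024$ and $r/n=u/k\ge1/512$. Also $H\le2\kappa M\le4n$. This proves the theorem. ∎

### C. Proof of Corollary 1

If the adversary repeats one request vector throughout each block, the problem is the unrestricted one with horizon $T/l$ and costs multiplied by $l$. Hence $R_l^*(T)\ge lR^*(T/l)$.

Conversely, run a policy $\pi$ for horizon $T/l$, with one decision per block. After each block, show it the requests of an independent, uniformly random slot of that block. Its decision for a block is independent of that block's sample, so the true expected cost is $l$ times the expected sampled cost. The same holds for the cost of every fixed set. The regret is therefore at most $lR_\pi(T/l)$. Take the infimum over $\pi$, and apply Theorems 1 and 2. ∎

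### D. Proof of Theorem 3

Independent Set is NP-complete on cubic graphs [19]. Taking complements, it is NP-complete to decide whether a regular graph on $[N]$ has a clique of a given size $h$, where $3\le h\le N$.

Let $K=M=2$ and $|S|=m\ge2$, and put $q_m=2(m-2)/m^2\in[0,1/4]$. By (1), a request for two distinct files gains $2/m$ for each of them that lies in $S$, plus $q_m$ if both do. Consider three lists of requests.

- The edges of the input graph, of degree $d$, give total gain $2d+q_mE(S)$, where $E(S)$ is the number of edges inside $S$.
- All pairs of distinct files give total gain $2N-5+m+2/m$.
- One double request for each file gives total gain $6-m-4/m$.

Let $\mathcal L$ consist of one copy of the first list, $N^3(h^2-4)$ copies of the second and $N^3(h^2-2)$ copies of the third. Up to a constant independent of $S$, its total gain is

$$-2N^3\frac{(m-h)^2}m+q_mE(S).$$

For $m\ne h$, the first term is at most $-2N^2$. The second term always lies in $[0,N^2]$, and $q_h\ge N^{-2}$. So the maximizers are exactly the $h$-sets spanning the most edges, and every other set is worse by at least $N^{-2}$.

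Run the policy on $T$ independent uniform samples from $\mathcal L$. Its expected regret is at least

$$\frac{\mathbb E\,\#\{t:S_t\text{ is not a maximizer}\}}{N^2|\mathcal L|}\ge\frac T{N^2|\mathcal L|}\,\mathbb P(\text{no }S_t\text{ is a maximizer}).$$

Since $|\mathcal L|$ is polynomial in $N$, the assumed regret bound makes the last probability at most $1/3$ for some $T$ polynomial in $N$. Accept if some $S_t$ is an $h$-clique. This is a polynomial-time test with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. ∎
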